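# Speed Limits for Steering Bugs in Cyclic Pursuit by a Broadcast Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report asks how fast $n$ planar unit-speed "bugs" in cyclic pursuit can be steered by a time-varying velocity signal that only some of them, the leaders, detect. The *speed limit* is the supremum of the signal bounds that guarantee gathering from all initial positions. Segall and Bruckstein's estimate shows that it is at least $1/(2n^2)$. Three kinds of leader sets are analyzed.

1. If the leaders change arbitrarily, the limit is exactly $n\sin^2(\pi/n)$ for even $n\ge8$. For odd $n\ge9$ it is within a factor $1+O(n^{-2})$ of this value.
2. If the leaders are fixed and form $k\ge1$ blocks separated by non-leaders, the limit is of order $1/k$, whatever $n$ is. For large $k$ the obstruction is a new behaviour, a ring that a weak, uniformly rotating signal keeps circulating forever.
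3. If in each round every surviving agent is independently a leader with probability $q$, the limit is almost surely $(2+o(1))\sqrt{\pi/(nq(1-q))}$ as $nq(1-q)\to\infty$. This limit concerns signals that may depend on the current leaders. Under any bounded signal chosen before each draw, the bugs gather almost surely.

## Symbols and Abbreviations

- $p_j\in\mathbb C$: position of agent $j$, with indices modulo $n$
- $x\cdot y$: Euclidean inner product in the plane; $i=\sqrt{-1}$
- $d_j=|p_{j+1}-p_j|$ and $u_j=(p_{j+1}-p_j)/d_j$: distance and bearing to the prey
- $L=\sum_j d_j$: perimeter of the pursuit polygon
- $U(t)\in\mathbb C$: broadcast signal, a bounded measurable function
- $B=(b_1,\dots,b_n)\in\{0,1\}^n$: pattern of flags, with $b_j=1$ for a leader
- $\mu_N=N\sin^2(\pi/N)$

## 1 Introduction

We study the bearing-only guidance model of Segall and Bruckstein [9]. Agent $j$ runs at unit speed towards agent $j+1$, and adds the broadcast velocity if it is a leader:

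$$\dot p_j=u_j+b_jU(t)\qquad\text{while } d_j>0. \tag{1}$$

When $d_j$ reaches zero, agent $j$ *captures* its prey and stays with it. The pair continues as one agent, which carries the label of the prey and is a leader if either member was. The swarm *gathers* if $L$ vanishes in finite time. From then on it follows the signal whenever it detects it.

The leaders are prescribed by a *schedule* $B(t)$, which is constant between switching times that do not accumulate. At each switching time every surviving agent, merged or not, takes the flag assigned to its label. Between captures (1) is locally Lipschitz in the positions, and there are fewer than $n$ mergers. Hence the motion exists for all times and is unique.

To lead a swarm along a route, the controller must vary $U$. The natural guarantee is therefore one that covers every signal of a given size.

**Definition 1.1.** The *speed limit* $\sigma(B)$ of a schedule is the supremum of the numbers $\mu$ such that the swarm gathers for every signal with $|U(t)|\le\mu$ and every initial configuration with all $d_j(0)>0$. We write $\sigma_n$ for the infimum of $\sigma(B)$ over all schedules for $n$ agents.

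### 1.1 Literature survey and our contribution

#### 1.1.1 Autonomous pursuit

Finite-time gathering without a signal is proved by Bruckstein, Cohen and Efrat [2] and by Richardson [8], who also studies captures that occur before the whole swarm meets. The perimeter is the standard Lyapunov function. Gekhtman uses it on manifolds [4].

Yu, LaValle and Liberzon [12] estimate the derivative of the perimeter through the angles of the polygon, for vehicles that aim at their prey only approximately. Theirs is the closest robustness analysis that we know, and Section 2 starts from the same idea. Their errors act on each agent separately. A broadcast acts through one common vector, and Lemma 2.1 exploits this restriction.

#### 1.1.2 Broadcast guidance

Steering by a broadcast signal is studied for other gathering laws in [1, 11]. Linear pursuit with a deviation angle, whose critical value $\pi/n$ was found by Pavone and Frazzoli [7], is treated under a broadcast in [10].

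For model (1), Theorem 3.1 of [9] gives gathering when $|U|<1/(2n^2)$. Its proof also covers varying signals and leaders. The authors regard this bound as very restrictive. They simulate six agents under constant signals and adopt $|U|\le1$ as a working rule. We know of no later published improvement.

Our contribution is a set of matching lower and upper bounds for time-varying signals. In particular, the rule $|U|\le1$ guarantees gathering for all signals and schedules if and only if $n\le9$.

### 1.2 Paper outline and main results

Section 2 proves the geometric inequality behind the gathering results. The speed limits follow in Sections 3–5. In the table, $s=nq(1-q)$.

| Leaders | Speed limit | Range | Result |
|---|---|---|---|
| changing arbitrarily | $n\sin^2(\pi/n)$ | even $n\ge8$ | Theorem 3.2 |
| fixed, in $k$ blocks | of order $1/k$ | $k\ge1$, any $n$ | Theorem 4.3 |
| drawn once with probability $q$ | between $4.9/s$ and $11/s$ | with probability $\to1$ as $s\to\infty$ | Corollary 4.4 |
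| redrawn in every round | $(2+o(1))\sqrt{\pi/s}$ | almost surely, as $s\to\infty$ | Theorem 5.3 |

Appendix A constructs the rotating ring, and Appendix B proves a probabilistic estimate.

## 2 The perimeter of the pursuit polygon

Consider a closed polygon with $m\ge2$ sides of positive length and unit directions $u_j$. The polygon of the surviving agents is an example. Let $\alpha_j\in[0,\pi]$ be the angle between $u_{j-1}$ and $u_j$, and put

$$\Delta_j=u_j-u_{j-1},\qquad A=\sum_j\alpha_j,\qquad Q=\sum_j|\Delta_j|^2=2\sum_j(1-\cos\alpha_j).$$

If the vertices move by $\dot p_j=u_j+w_j$, then

$$\dot d_j=\cos\alpha_{j+1}-1+u_j\cdot(w_{j+1}-w_j),\qquad \dot L=-\frac Q2-\sum_j w_j\cdot\Delta_j. \tag{2}$$

The first assertion below is Fenchel's theorem for polygons; see [6].

**Lemma 2.1.** We have $A\ge2\pi$. For all flags $b_j\in\{0,1\}$,

$$\Big|\sum_j b_j\Delta_j\Big|\le 2+\frac{A-2\pi}{2}.$$

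*Proof.* Join consecutive $u_j$ by shortest arcs of the unit circle. Write the resulting closed path as $e^{i\theta(x)}$, $0\le x\le A$, where $\theta$ is continuous and piecewise linear with slopes $\pm1$.

If $\theta(A)\ne\theta(0)$, the range of $\theta$ contains an interval of length $2\pi$. If $\theta(A)=\theta(0)$, each interior point of the range is visited at least twice. The range then has length at least $\pi$, because $\sum d_ju_j=0$ prevents the $u_j$ from lying in an open half-plane. In both cases every continuous $\pi$-periodic $f\ge0$ satisfies

$$\int_0^A f(\theta(x))\,dx\ge2\int_0^\pi f.$$

Taking $f=1$ gives $A\ge2\pi$. Taking $f(\theta)=1-|\sin(\theta-\phi)|$ gives, for the unit vector $y=e^{i\phi}$,

$$\sum_j|y\cdot\Delta_j|\le\int_0^A|\sin(\theta(x)-\phi)|\,dx\le A-2\pi+4.$$

Since $\sum\Delta_j=0$, we have $y\cdot\sum b_j\Delta_j=\sum(b_j-\frac12)\,y\cdot\Delta_j\le\frac12\sum|y\cdot\Delta_j|$. Now maximize over $y$. ∎

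**Lemma 2.2.** Let $N\ge8$ and $0\le\mu\le\mu_N$, and let $I$ be a set of at most $N$ vertices. For all flags,

$$\frac Q2-\mu\Big|\sum_jb_j\Delta_j\Big|\ \ge\ 2(\mu_N-\mu)-\sum_{j\notin I}\alpha_j. \tag{3}$$

*Proof.* Put $h=2\pi/N\le\pi/4$. We first show that

$$1-\cos\alpha\ge1-\cos h+(\alpha-h)\sin h\qquad(0\le\alpha\le\pi). \tag{4}$$

The difference of the two sides has derivative $\sin\alpha-\sin h$. Its minimum is therefore at $\alpha=h$, where it vanishes, or at $\alpha=\pi$. At $\pi$ the inequality reads $h+\cot(h/2)\ge\pi$. The left side decreases on $(0,\pi/4]$, and its value at $\pi/4$ is $\pi/4+1+\sqrt2>\pi$. This proves (4).

Sum (4) over the angles in $I$ and over $N-|I|$ additional zero angles. This gives

$$\frac Q2\ge2\mu_N+(A-2\pi)\sin h-\sum_{j\notin I}\alpha_j.$$

Also $\mu\le\mu_N\le\pi\sin(\pi/N)\le2\sin h$. Subtracting $\mu$ times the bound of Lemma 2.1 gives (3). ∎

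## 3 Guidance with arbitrarily changing leaders

### 3.1 Following a regular polygon

A schedule *has frequencies* $\nu$ if it spends time $\nu(B)t+o(t)$ in each pattern $B$ during $[0,t]$. Write $\mathbb E$ for expectation under $\nu$, and put

$$\zeta=e^{2\pi i/n},\qquad Z(B)=\sum_jb_j\zeta^j.$$

**Lemma 3.1.** Let $n\ge3$. Suppose a schedule has frequencies $\nu$ that are invariant under cyclic shifts and positive on the patterns with a single leader. Let $0\le\mu'<\mu$ and $0<\varepsilon<1$, and suppose that

$$v:=\frac{\mu'}n\,\mathbb E|Z|-\sin\frac\pi n\ne0.$$

For all large $\rho_0$, and every initial configuration sufficiently close to $(\rho_0\zeta^j)_j$, there is a piecewise constant signal with $|U|\le\mu$ for which

$$d_j(t)\ge\rho(t)\sin\frac\pi n\quad\text{for all }j,\qquad \rho(t):=\rho_0+vt,$$

as long as $\rho(t)\ge\varepsilon\rho_0$. The signal depends only on past positions and the current pattern.

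*Proof.* **The averaged motion.** Put $V_B(\phi)=\mu'e^{i\phi}Z(B)/|Z(B)|$, with $0/0=0$. By shift invariance, $\mathbb E[b_j\zeta^{-j}Z/|Z|]$ does not depend on $j$. Its sum over $j$ is $\mathbb E|Z|$. Hence

$$\mathbb E[b_jV_B(\phi)]=\frac{\mu'}n\,\mathbb E|Z|\;e^{i\phi}\zeta^j.$$

Let $z_j(t)=\rho(t)e^{i\phi(t)}\zeta^j$, where $\phi(0)=0$ and $\rho\dot\phi=\cos(\pi/n)$. The bearings of this polygon are $u_j(z)=(-\sin\frac\pi n+i\cos\frac\pi n)e^{i\phi}\zeta^j$. Therefore

$$\dot z_j=u_j(z)+\mathbb E[b_jV_B(\phi)],\qquad |\ddot z_j|=O(1/\rho). \tag{5}$$

Constants in $O(\cdot)$ depend only on $n$, $\mu$ and $\nu$.

**Tracking it.** Fix a small $\eta>0$. Put $t_0=0$, $\rho_l=\rho(t_l)$ and $t_{l+1}=t_l+\eta\rho_l$, and consider the windows $[t_l,t_{l+1}]$ with $\rho_l\ge\varepsilon\rho_0$. Since $v\ne0$, the ratios $t_{l+1}/\rho_l$ are bounded independently of $l$ and $\rho_0$. So for large $\rho_0$, each pattern $B$ occupies a fraction $\nu(B)+O(\eta)$ of every window.

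Let $x_j=p_j(t_l)-z_j(t_l)$, and assume inductively that $|x_j|\le\eta^{3/2}\rho_l$ for all $j$. During the window, broadcast $V_B(\phi(t_l))$ when the pattern is $B$. When $j$ is the only leader, add the correction $-x_j/(\eta\rho_l\nu(B))$. The correction is $O(\sqrt\eta)$, so $|U|\le\mu$ for small $\eta$.

Speeds are bounded, so $p_j(t)$ and $z_j(t)$ stay within $O(\eta\rho_l)$ of $z_j(t_l)$ throughout the window. This gives the stated bound on $d_j$. It also shows that each bearing is $u_j(z(t_l))+O(\eta)$. Integrating (1) and using (5),

$$p_j(t_{l+1})=p_j(t_l)+\eta\rho_l\dot z_j(t_l)-x_j+O(\eta^2\rho_l)=z_j(t_{l+1})+O(\eta^2\rho_l).$$

For small $\eta$ the error is at most $\eta^{3/2}\rho_{l+1}$, which completes the induction. ∎

### 3.2 The exact speed limit

Put $\kappa_n=1$ for even $n$, and $\kappa_n=\cos(\pi/(2n))$ for odd $n$.

**Theorem 3.2.**

(a) Let $N=\max(n,8)$ and $|U|\le\mu<\mu_N$. Under every schedule the swarm gathers by time

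$$\frac{L(0)}{2(\mu_N-\mu)}.$$

(b) Let $n\ge8$ and $\mu>\mu_n/\kappa_n$. There are a periodic schedule and a nonempty open set of initial configurations with the following property. From each of them, some piecewise constant signal with $|U|\le\mu$ prevents all captures and makes every $d_j$ grow linearly in time.

(c) For $n\ge8$ we have $\mu_n\le\sigma_n\le\mu_n/\kappa_n$. For even $n\ge8$,

$$\sigma_n=n\sin^2\frac\pi n,$$

and the coefficient of $L(0)$ in (a) is best possible for each $\mu\in(0,\mu_n)$.

*Proof.* (a) Apply Lemma 2.2 to the surviving agents, with $I$ containing all of them. By (2), $\dot L\le-2(\mu_N-\mu)$ almost everywhere until gathering. The perimeter is continuous at captures, so we may integrate.

(b) Let $\nu$ spread mass $1-\varepsilon$ evenly over the $n$ patterns with $\lfloor n/2\rfloor$ consecutive leaders, and mass $\varepsilon$ evenly over the patterns with one leader. A periodic schedule realizes $\nu$. Patterns of the first kind have $|Z|=\kappa_n/\sin(\pi/n)$. Thus, as $\varepsilon\to0$ and $\mu'\uparrow\mu$,

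$$v\longrightarrow\frac{\kappa_n\mu-\mu_n}{n\sin(\pi/n)}. \tag{6}$$

This limit is positive, so Lemma 3.1 applies with $v>0$.

(c) The bounds on $\sigma_n$ follow from (a) and (b). Now let $n$ be even and $\mu<\mu_n$. The same construction has $v<0$. Start it from the regular polygon, whose perimeter is $L(0)=2n\rho_0\sin(\pi/n)$. There is no capture before time $(1-\varepsilon)\rho_0/|v|$. By (6), the ratio of this time to $L(0)$ tends to $1/(2(\mu_n-\mu))$. ∎

**Remark 3.1.** We have $\mu_8>\mu_9>1.05$, while $\mu_n/\kappa_n<\pi^2/(n\kappa_n)<1$ for $n\ge10$. So $|U|\le1$ is safe for all signals and schedules exactly when $n\le9$. For $n=100$ the limit is about $0.0987$, against the bound $0.00005$ of [9].

## 4 Guidance with a fixed set of leaders

Let $B$ be constant, with no switching times, and suppose that it has both leaders and non-leaders. A *block* is a maximal run of cyclically consecutive leaders. If there are $k$ blocks, exactly $2k$ indices satisfy $b_j\ne b_{j-1}$.

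### 4.1 A ring that never gathers

The construction of Section 3 pushes different halves of the ring outwards in turn, so it needs the leaders to change. With fixed, alternating leaders, a rotating signal can do the same work. It makes the distances and bearings oscillate with a phase relation that offsets the contraction.

**Proposition 4.1.** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, and let $2k$ agents have alternating flags. Then (1) has a solution for all $t\in\mathbb R$, with

$$U(t)=\mu e^{i\omega t},\qquad 0<\mu\le\frac{10.9}{k},\qquad\omega>0,$$

in which every $d_j$ is positive and periodic.

The proof is in Appendix A. To pass to other patterns we lengthen the runs, using early captures of the kind studied in [8].

**Lemma 4.2.** Let $U$ be bounded on $\mathbb R$. Take a motion on $[t_0,\infty)$ with fixed flags and all distances positive at $t_0$, and choose an agent $j$. Insert a new agent between $j-1$ and $j$, with flag $b_j$. For some $\tau>0$, the enlarged system has a motion on $[t_0-\tau,\infty)$ with these properties: all distances are positive before $t_0$, the new agent captures $j$ at $t_0$, and the given motion follows.

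*Proof.* Put $y=u_j(t_0)$. Place the new agent at $p_*(t_0)=p_j(t_0)+\eta y$, with $\eta>0$ small, and solve backwards in time. Speeds are bounded. So there is $\tau>0$, independent of $\eta$, such that on $[t_0-\tau,t_0]$ the other distances stay bounded away from zero and $y\cdot u_j\ge\frac12$, as long as the solution exists.

Let $f=y\cdot(p_*-p_j)$. While $f>0$, the bearing $u_*$ of the new agent satisfies $y\cdot u_*<0$. The signal terms cancel, so $\dot f=y\cdot u_*-y\cdot u_j\le-\frac12$. Hence $f(t)\ge\eta+(t_0-t)/2$, and the solution exists on the whole interval.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $\eta\to0$. The limit has $f(t)\ge(t_0-t)/2$, so it solves (1) before $t_0$. It also has $p_*(t_0)=p_j(t_0)$. ∎

### 4.2 The number of blocks determines the order of the limit

**Theorem 4.3.** Let the leaders be fixed and form $k\ge1$ blocks separated by non-leaders. For every $n$:

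(a) $\sigma(B)\ge\mu_N$, where $N=\max(2k,8)$.

(b) $\sigma(B)\le2$.

(c) If $k\ge k_0$, then $\sigma(B)\le10.9/k$. More precisely, there is $\mu\le10.9/k$ such that for every $\omega\ne0$, however small, the signal $\mu e^{i\omega t}$ prevents gathering from some initial configuration with all $d_j(0)>0$.

In particular, $k\,\sigma(B)$ lies between two positive absolute constants.

*Proof.* (a) Let $|U|\le\mu<\mu_N$, and suppose that the swarm never gathers. A capture replaces two adjacent flags by one of them, so it cannot increase the number of changes around the cycle. After the last capture, renumber the survivors and put $I=\{j:b_j\ne b_{j-1}\}$. Then $|I|\le2k\le N$.

For $j\notin I$, (2) gives $\dot d_{j-1}=\cos\alpha_j-1\le-2\alpha_j^2/\pi^2$. Hence $\alpha_j$ is square integrable in time. By the Cauchy–Schwarz inequality, its integral up to time $t$ is $O(\sqrt t)$. Integrating (2) and using (3),

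$$L(t)\le-2(\mu_N-\mu)t+O(1+\sqrt t),$$

which is impossible.

(b), (c) First take $2k$ agents with alternating flags. For (b), put the leaders at $1$ and the others at $0$, and broadcast $U=2$. All agents move with velocity $1$, so no capture occurs. For (c), use Proposition 4.1.

Every pattern with $k$ blocks arises from the alternating one by repeating flags. So $n-2k$ applications of Lemma 4.2 give a motion with pattern $B$ that starts with positive distances and never gathers.

Shift its starting time to $0$. In (c) this multiplies the signal by a constant phase, which a rotation of the plane removes. Finally, the scaling $p_j(t)\mapsto\lambda p_j(t/\lambda)$ replaces $\omega$ by $\omega/\lambda$, and complex conjugation changes its sign. ∎

**Corollary 4.4.** Suppose that each agent is made a leader once and for all, independently with probability $q$. Put $s=nq(1-q)$. Then $4.9/s\le\sigma(B)\le11/s$ with probability tending to one as $s\to\infty$.

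*Proof.* The number $k$ counts the events $\{b_{j-1}=0,\ b_j=1\}$. Adjacent events are disjoint and other pairs are independent. Hence $k$ has mean $s$ and variance at most $s$, so $k/s\to1$ in probability. Apply Theorem 4.3, noting that $k\mu_{2k}\to\pi^2/2>4.9$. ∎

**Remark 4.1.** We do not determine $k_0$ or the best constant in Theorem 4.3. The ring is a particular solution, and we do not claim that it attracts nearby ones.

## 5 Guidance with randomly redrawn leaders

The switching times are now the integers, and the intervals between them are called *rounds*. The scheduled flags are independent over labels and rounds, and each equals $1$ with probability $q\in(0,1)$. Let $\nu$ be the law of one pattern, and put $s=nq(1-q)$.

The first lemma bounds the average effect of a signal on the perimeter. It is proved in Appendix B.

**Lemma 5.1.** There are absolute constants $C$ and $s_0$ such that, if $s\ge s_0$, every closed polygon with $2\le m\le n$ sides satisfies

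$$\mathbb E\Big|\sum_jb_j\Delta_j\Big|\le\big(1+Cs^{-1/4}\big)\frac{\sqrt s}{4\sqrt\pi}\,Q.$$

### 5.1 Contraction over many rounds

We cannot simply take expectations in (2), because the bearings of short sides react to the flags within a round. We pass instead to a large-scale limit, following the fluid limit method of queueing theory [3].

Call a compact convex set $\mathcal W\subset\mathbb C^n$ *contracting with rate* $c>0$ if

$$\frac Q2+\sum_{j\in S}w_j\cdot\Delta_j\ge c$$

for every $w\in\mathcal W$ and every closed polygon whose vertices carry a set $S$ of at least two labels, in cyclic order.

Call the input $B(t)U(t)\in\mathbb C^n$ *$\epsilon$-balanced* on an interval if, for every subinterval $I$, the integral $\int_IBU\,dt$ lies within distance $\epsilon$ of $|I|\,\mathcal W$.

**Lemma 5.2.** Let $\mathcal W$ be contracting with rate $c$, let $T\ge1/c$ be an integer, and let $\mu<\infty$. There is $\eta>0$ such that the following holds for every sequence of patterns and every signal with $|U|\le\mu$. If $R\ge1/\eta$, $L(t)\le R$, and the input is $\eta R$-balanced on $[t,t+TR]$, then $L(t+TR)\le R/2$.

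*Proof.* Otherwise there are counterexamples with $\eta\to0$, and hence $R\to\infty$. Translate each so that it starts at time $0$ with $p_1=0$, and divide times and positions by $R$. Keep all $n$ labels, placing each agent that has made a capture on its prey.

The positions and the primitives $W(t)=\int_0^tBU$ are uniformly Lipschitz on $[0,T]$. Pass to uniform limits $\bar p$ and $\bar W$ along a subsequence. Then $\bar L(0)\le1$ and $\bar L(T)\ge\frac12$. Every difference quotient of $\bar W$ lies in $\mathcal W$, so its derivative $w(t)$ lies in $\mathcal W$ almost everywhere.

Consider a compact interval on which $\bar d_j>0$. In all late members of the sequence, label $j$ survives throughout this interval, and its bearings converge uniformly. Its flag differs from the scheduled one only in rounds that contain a capture. These have total rescaled length at most $n/R$. Consequently

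$$\dot{\bar p}_j=\bar u_j+w_j\quad\text{almost everywhere on }\{\bar d_j>0\}.$$

A Lipschitz function has derivative zero almost everywhere on its zero set. So $\dot{\bar d}_j=0$ and $\dot{\bar p}_j=\dot{\bar p}_{j+1}$ almost everywhere on $\{\bar d_j=0\}$.

Thus, at almost every time with $\bar L>0$, formula (2) holds for the polygon with labels $S=\{j:\bar d_j>0\}$. It gives $\dot{\bar L}\le-c$. Hence $\bar L(T)=0$, a contradiction. ∎

### 5.2 The almost sure speed limit

Call a signal *blind* if its values during each round are determined by the initial configuration and the draws of earlier rounds. This allows feedback from the positions at the start of the round.

**Theorem 5.3.**

(a) For $s$ larger than an absolute constant, almost surely

$$\sigma(B)=2\sqrt{\frac{\pi}{s}}\;\big(1+O(s^{-1/4})\big),$$

with an absolute implied constant.

(b) For all $n$ and $q\in(0,1)$, every initial configuration, and every blind signal with a deterministic bound $|U|\le\mu<\infty$, the swarm gathers almost surely.

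*Proof.* **Upper bound in (a).** By the strong law of large numbers, the schedule almost surely has frequencies $\nu$. Lemma 3.1 then gives

$$\sigma(B)\le \frac{n\sin(\pi/n)}{\mathbb E|Z|}\le\frac{\pi}{\mathbb E|Z|}.$$

Now use $\mathbb E|Z|\ge\frac12(\sqrt{\pi s}-\pi)$, which is (15) in Appendix B.

**Good intervals in (a).** Put $\mu_-=2\sqrt{\pi/s}\,/(1+Cs^{-1/4})$, with $C$ from Lemma 5.1. Fix a rational $\mu\in(0,\mu_-)$, and let

$$\mathcal W=\Big\{\sum_B\nu(B)\,B\,V_B:\ V_B\in\mathbb C,\ |V_B|\le\mu\Big\}.$$

For $w\in\mathcal W$, Lemma 5.1 gives $|\sum w_j\cdot\Delta_j|\le(\mu/\mu_-)Q/2$. Lemma 2.2 gives $Q/2\ge2\mu_{\max(n,8)}$. So $\mathcal W$ is contracting. Take $c$, $T$ and $\eta$ as in Lemma 5.2.

Call an interval of $TR$ rounds *good* if, in every subinterval $I$, the time spent in each pattern $B$ differs from $\nu(B)|I|$ by at most $\eta R/(2^n\sqrt n\,\mu)$. On a good interval, *every* signal with $|U|\le\mu$ gives an $\eta R$-balanced input. To see this, let $V_B$ be the average of $U$ over the part of $I$ with pattern $B$, or zero if that part has measure zero. By Kolmogorov's maximal inequality, an interval is good with probability at least $1-C_1/R$, where $C_1$ does not depend on $R$.

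**Good intervals in (b).** Take $\mathcal W=\{qV\mathbf 1:|V|\le\mu\}$, where $\mathbf 1=(1,\dots,1)$. It is contracting for every $\mu$, because $\sum\Delta_j=0$. Take $c$, $T$ and $\eta$ accordingly, and call an interval of $TR$ rounds good if the input is $\eta R$-balanced on it.

At integer times, $\int(B-q\mathbf 1)U\,dt$ is a martingale, and its variation within each round is bounded. By Doob's maximal inequality, an interval is again good with probability at least $1-C_1/R$, conditionally on the earlier draws.

**Gathering in both cases.** Choose $l_0\ge0$ with $2^{l_0}\ge\max(1/\eta,4C_1)$. For $m>l_0$ put $t_m=2^{m+1}T$ and

$$I_{m,l}=[\,t_m-2^{l+1}T,\ t_m-2^lT\,],\qquad l_0\le l\le m.$$

By the Borel–Cantelli lemma, $I_{m,m}=[0,t_{m-1}]$ is almost surely good for all large $m$.

Let $E_m$ be the event that $I_{m,l}$ is good for all $l_0\le l<m$, and that there are no leaders in the last $2^{l_0}T$ rounds before $t_m$. Given the draws before $t_{m-1}$, it has probability at least $\frac12(1-q)^{n2^{l_0}T}$. By the conditional Borel–Cantelli lemma, infinitely many $E_m$ occur almost surely.

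Take such an $m$ with $I_{m,m}$ good and $2^m\ge L(0)$. Apply Lemma 5.2 successively with $R=2^m,2^{m-1},\dots,2^{l_0}$. This gives $L(t_m-2^{l_0}T)\le2^{l_0-1}$. In the remaining rounds there are no leaders, so $\dot L\le-c$, because $0\in\mathcal W$. Since $cT\ge1$, the swarm gathers by time $t_m$.

This proves (b). In (a) the events used depend only on the schedule. The conclusion therefore holds simultaneously for all initial configurations and all signals bounded by $\mu$. Letting $\mu\uparrow\mu_-$ through the rationals gives $\sigma(B)\ge\mu_-$. ∎

**Remark 5.1.** The gathering assertions of Theorem 5.3 use our convention that a merged agent draws one flag, like any other agent. We do not claim them if each of its members keeps a separate receiver. Theorems 3.2 and 4.3 hold under either convention.

## Appendix A. Construction of the rotating ring: proof of Proposition 4.1

### A.1 A travelling wave

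Put $h=\pi/k$, and let the odd-numbered agents be the leaders. The sides $r_j=p_{j+1}-p_j=d_je^{i\theta_j}$ must satisfy

$$\dot r_j=e^{i\theta_{j+1}}-e^{i\theta_j}+(-1)^jU. \tag{7}$$

We look for real $2\pi$-periodic functions $\delta>0$ and $\chi$, and real numbers $a$ and $\Omega$, such that

$$\xi_j=t-j(\pi+h),\quad d_j=h\delta(\xi_j),\quad \theta_j=jh+\Omega t+h\chi(\xi_j),\quad U=ha\,e^{i(1+\Omega)t}.$$

These formulas give $r_{j+2k}=r_j$. Define

$$Df(\xi)=\frac{f(\xi)-f(\xi-\pi-h)}h,\qquad\beta=1-hD\chi.$$

Then $\theta_{j+1}-\theta_j=h\beta(\xi_j)$. After division by $he^{i\theta_j}$, equation (7) becomes

$$\delta'=\frac{\cos h\beta-1}h+a\cos(\xi-h\chi), \tag{8}$$

$$\delta\,(\Omega+h\chi')=\frac{\sin h\beta}h+a\sin(\xi-h\chi). \tag{9}$$

We solve these equations for small $h$. Let $a$ range over $[3.35,\,3.45]$, and write

$$g=\tfrac79a,\qquad\delta_*=\tfrac92+a\sin\xi,\qquad\chi=\tfrac g2\sin\xi+\varphi,\qquad\Omega=\tfrac29+hc.$$

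Note that $\delta_*\ge1.05$. The unknowns are now $a$, the real number $c$, and a periodic $H^1$ function $\varphi$ of mean zero.

Write $\langle f\rangle$ for the mean over a period, $\|f\|=\langle f^2\rangle^{1/2}$, and $Jf$ for the mean-zero primitive of $f-\langle f\rangle$. Split $f=f^++f^-$ into its even and odd harmonics, so that $2f^\pm=f\pm f(\cdot-\pi)$. We use the norm

$$\mathcal N(\varphi,c)=\|\varphi'\|+\|D\varphi\|+|c|.$$

Since $2\varphi^-=hD\varphi+\varphi(\cdot-\pi-h)-\varphi(\cdot-\pi)$, we have

$$\|\varphi^-\|\le\tfrac h2\,\mathcal N(\varphi,c). \tag{10}$$

### A.2 The linear problem

Define

$$\mathcal L(\varphi,c)=\delta_*(\varphi'+c)+D\varphi+K\varphi,\qquad K\varphi=a\varphi\cos\xi+\tfrac29a\,J(\varphi\sin\xi).$$

**Lemma A.1.** For small $h$, the operator $\mathcal L$ is a bijection onto $L^2$, and $\mathcal N(\varphi,c)\le C_0\|\mathcal L(\varphi,c)\|$. The constant $C_0$ and the required smallness of $h$ are absolute.

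*Proof.* Let $f=\mathcal L(\varphi,c)$, and let $C$ denote absolute constants. The operator $D$ preserves even and odd harmonics. The operator $K$ interchanges them, and is bounded on $L^2$ uniformly in $a$ and $h$. The even part of the equation is therefore

$$\tfrac92\big((\varphi^+)'+c\big)+D\varphi^+=f^+-a(\varphi^-\sin\xi)'+a\varphi^-\cos\xi-K\varphi^-.$$

The mean of the left side is $\frac92c$. On a nonzero even harmonic $e^{im\xi}$, the left side acts as multiplication by $\frac92im+(1-e^{-imh})/h$. This has modulus at least $\frac72|m|$. Parseval's identity gives $\|\varphi^+\|+|c|\le C(\|f\|+\|\varphi^-\|)$. With (10),

$$\|\varphi\|+|c|\le C(\|f\|+h\mathcal N). \tag{11}$$

By periodicity, $\langle\varphi'\varphi\rangle=\langle\varphi'\,\varphi(\cdot-\pi)\rangle=0$. Hence

$$|\langle\varphi'D\varphi\rangle|=\frac1h\Big|\big\langle\varphi'\,[\varphi(\cdot-\pi)-\varphi(\cdot-\pi-h)]\big\rangle\Big|\le\|\varphi'\|^2.$$

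Multiply $\mathcal L(\varphi,c)=f$ by $\varphi'$ and take the mean. Since $\delta_*\ge1.05$, we obtain

$$0.05\,\|\varphi'\|\le\|f\|+C(\|\varphi\|+|c|).$$

The equation itself bounds $\|D\varphi\|$ by $\|f\|+C(\|\varphi'\|+\|\varphi\|+|c|)$. Together with (11), these estimates give $\mathcal N\le C(\|f\|+h\mathcal N)$. For small $h$ the last term can be absorbed. This proves the bound, and also injectivity.

The map $(\varphi,c)\mapsto\delta_*(\varphi'+c)$ is an isomorphism onto $L^2$. For fixed $h$, the operator $D+K$ is compact from $H^1$ to $L^2$. By the Fredholm alternative, $\mathcal L$ is onto. ∎

### A.3 The non-linear problem

Given $(\varphi,c,a)$, define

$$G=\frac{\cos h\beta-1}{h^2}+a\,\frac{\cos(\xi-h\chi)-\cos\xi}h,\qquad\delta=\delta_*+hJG,$$

$$F=\frac1h\Big[\delta\,(\Omega+h\chi')-\frac{\sin h\beta}h-a\sin(\xi-h\chi)\Big].$$

Then (8) holds exactly when $\langle G\rangle=0$, and (9) holds exactly when $F=0$.

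Suppose that $\mathcal N(\varphi,c)\le M$. The functions $\chi$ and $\beta=1-\chi+\chi(\cdot-\pi-h)$ are then bounded pointwise in terms of $M$ alone. Below, $O_M$ denotes a bound in $L^2$ whose constant depends only on $M$. Taylor's formula gives

$$\beta=1-g\sin\xi+\tfrac12gh\cos\xi-hD\varphi+O(h^2),$$

$$G=-\tfrac12\beta^2+a\chi\sin\xi+O_M(h)=G_0+a\varphi\sin\xi+O_M(h),$$

where $G_0=-\frac12(1-g\sin\xi)^2+\frac12ag\sin^2\xi$. By (10), $\langle\varphi\sin\xi\rangle=\langle\varphi^-\sin\xi\rangle=O_M(h)$. Therefore

$$\langle G\rangle=-\frac12+\frac{g(a-g)}4+O_M(h)=\frac{7a^2-81}{162}+O_M(h). \tag{12}$$

In the bracket defining $F$, the terms of order $h^0$ cancel, because $\frac29\delta_*=1+(a-g)\sin\xi$. What remains is

$$\begin{aligned}F&=\delta_*(\chi'+c)+\tfrac29JG-\tfrac g2\cos\xi+D\varphi+a\chi\cos\xi+O_M(h)\\&=\mathcal L(\varphi,c)+F_0+O_M(h),\end{aligned} \tag{13}$$

where

$$F_0=\tfrac g2(\delta_*-1+a\sin\xi)\cos\xi+\tfrac29JG_0.$$

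The function $F_0$ depends on $a$, but not on $h$ or $M$.

Fix $M=C_0(1+\sup_a\|F_0\|)$. On the set $\mathcal C=\{\mathcal N\le M\}\times[3.35,\,3.45]$ consider the map

$$(\varphi,c,a)\longmapsto\Big((\varphi,c)-\mathcal L^{-1}F,\ \ \sqrt{a^2-\tfrac{162}7\langle G\rangle}\,\Big).$$

By (13), its first component is $-\mathcal L^{-1}(F_0+O_M(h))$. By (12), its second is $9/\sqrt7+O_M(h)$, and $9/\sqrt7=3.401\ldots$. So for all small $h$ it maps $\mathcal C$ into itself.

Fix such an $h$. The set $\mathcal C$ is convex, and it is compact and metrizable in the weak topology of $H^1\times\mathbb R^2$. Along a weakly convergent sequence, $\varphi$ converges uniformly, and so do $\beta$, $G$ and $\delta$. The function $F$ is affine in $\varphi'$ with uniformly convergent coefficients, so it converges weakly in $L^2$. Also $\mathcal L^{-1}$ depends continuously on $a$ in operator norm. The map is therefore weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point.

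At the fixed point $F=0$ and $\langle G\rangle=0$. The function $G$ is bounded pointwise in terms of $M$, so $\delta\ge1$ for small $h$. Equation (9) then shows that $\chi'$ is continuous. Thus (7) has a classical solution with all $d_j\ge h$.

### A.4 The polygon closes

Summing (7) over $j$ shows that $\sum r_j$ is constant in time. On the other hand, $r_j(t+2\pi)=e^{2\pi i\Omega}r_j(t)$, and $0<\Omega<1$ for small $h$. Hence $\sum r_j=0$.

Define $p_1$ by integrating $\dot p_1=e^{i\theta_1}+U$, and put $p_{j+1}=p_j+r_j$. By (7), these positions solve (1). The distances are positive and $2\pi$-periodic, and $|U|=ha\le3.45\pi/k<10.9/k$. ∎

## Appendix B. Random sums of turning vectors

We use Goldstein's form of the mean central limit theorem [5, Theorem 1.1]. Let $Y=\sum Y_j$ be a sum of independent centered real variables, with variance $\lambda^2>0$, and let $\Gamma$ be standard normal. Then every 1-Lipschitz $f$ satisfies

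$$|\mathbb Ef(Y)-\mathbb Ef(\lambda\Gamma)|\le\lambda^{-2}\sum_j\mathbb E|Y_j|^3. \tag{14}$$

In particular, if all $|Y_j|\le\tau$, the left side is at most $\tau$. This consequence is trivially true when $\lambda=0$.

We also use the identity $|x|=\frac\pi2\operatorname{avg}_y|y\cdot x|$, where $y$ is uniform on the unit circle.

For $n\ge3$, each projection $y\cdot Z=\sum(b_j-q)\,y\cdot\zeta^j$ has variance $s/2$, and its terms are bounded by $1$. Hence

$$\mathbb E|Z|\ge\frac\pi2\Big(\sqrt{\frac2\pi}\sqrt{\frac s2}-1\Big)=\frac{\sqrt{\pi s}-\pi}2. \tag{15}$$

Next, for $\lambda\ge0$ and real $z$,

$$\mathbb E|\lambda\Gamma+z|\le\sqrt{2/\pi}\,\sqrt{\lambda^2+2z^2}. \tag{16}$$

By scaling and continuity it suffices to take $\lambda=1$. The left side is even in $z$, equals $\sqrt{2/\pi}$ at zero, and has second derivative at most $\sqrt{2/\pi}$. So it is at most $\sqrt{2/\pi}\,(1+z^2/2)$, which proves (16) for $z^2\le4$. For $z^2\ge4$ the bound $\sqrt{1+z^2}$ suffices.

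*Proof of Lemma 5.1.* Put $X=\sum b_j\Delta_j=\sum(b_j-q)\Delta_j$. Then $\mathbb E|X|^2=sQ/n$. If $Q\ge16\pi/n$, the Cauchy–Schwarz inequality gives $\mathbb E|X|\le\sqrt s\,Q/(4\sqrt\pi)$, as required.

Suppose that $Q<16\pi/n$, and put $\tau=s^{1/4}/n$. Call $j$ *small* if $\alpha_j\le\tau$, and *large* otherwise. Split $X=X_1+X_2$ and $Q=Q_1+Q_2$ accordingly. Since $\alpha_j\le\frac\pi2|\Delta_j|$, the large angles have sum at most $\pi^2Q/(4\tau)=O(s^{-1/4})$. By Lemma 2.1, the small angles have sum at least $2\pi-O(s^{-1/4})$.

For small $j$ we have $|\Delta_j|\ge(1-\tau^2)\alpha_j$, and $\tau\le s^{-3/4}$. The Cauchy–Schwarz inequality now gives

$$Q_1\ge\big(1-O(s^{-1/4})\big)\frac{4\pi^2}n. \tag{17}$$

Fix a unit vector $y$ and condition on $X_2$, which is independent of $X_1$. By (14), (16) and Jensen's inequality,

$$\mathbb E|y\cdot X|\le\sqrt{\frac2\pi}\,\Big(\mathbb E(y\cdot X_1)^2+2\,\mathbb E(y\cdot X_2)^2\Big)^{1/2}+\tau.$$

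Average over $y$ and use Jensen's inequality again. Since $Q_1+2Q_2\le Q^2/Q_1$, we obtain

$$\mathbb E|X|\le\frac{\sqrt\pi}2\sqrt{\frac sn(Q_1+2Q_2)}+\frac\pi2\tau\le\frac{\sqrt\pi}2\,Q\sqrt{\frac s{nQ_1}}+\frac\pi2\tau.$$

By (17), the first term is at most $(1+O(s^{-1/4}))\sqrt s\,Q/(4\sqrt\pi)$, and the second is $O(s^{1/4}Q)$. ∎
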